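\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbf{E}}
\renewcommand{\P}{\operatorname{\mathbf{P}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\loo}{{\setminus i}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A General Equivalence Between Interpolation and SVMs:\\ Arbitrary Kernels and Noisy Labels}
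\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hard-margin support vector machine (SVM) and the minimum-norm interpolant (MNI) are the classifiers that gradient descent selects under the logistic and squared losses. They coincide when every training point is a support vector, but this event is fragile and has been established only for special features and spectra. We show that, with noisy labels, a quantitative form of the equivalence holds for every kernel. Our starting point is a structural fact: on any design, the support vectors contain an independent random subsample, in which each point appears with probability equal to its local Bayes error. We deduce that the distance between the SVM and the MNI is controlled by the amount by which either of them overshoots the labels. Under the conditioning hypotheses used to analyze ridgeless regression, this bound is tight in the Hilbert norm, and the two estimators converge to the regression function at the same rate. Risk bounds for ridgeless regression thus carry over to the SVM, whether or not all points are support vectors. We apply this to obtain minimax rates for a hard-margin SVM under label noise, and to compare the two estimators for Laplace and neural tangent kernels on any distribution with separated samples.
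\end{abstract}

\section{Introduction}\label{sec:intro}
Overparameterized models can fit noisy training labels exactly and still predict well \cite{Belkin2018,Bartlett2020}. In classification, their test performance also depends surprisingly little on the training loss: the squared loss often does as well as the cross-entropy loss \cite{Rifkin2002,Hui2021}. For kernel machines, this second observation concerns two specific estimators. Given data $(x_i,y_i)\in X\times\{-1,1\}$ and a reproducing kernel Hilbert space (RKHS) $\cH$, they are
\begin{equation}\label{eq:estimators}
f_n=\argmin_{h\in\cH}\{\norm{h}_\cH: y_ih(x_i)=1\ \forall i\le n\},\qquad
g_n=\argmin_{h\in\cH}\{\norm{h}_\cH: y_ih(x_i)\ge1\ \forall i\le n\}.
\end{equation}
Gradient descent on the squared loss finds the \emph{minimum-norm interpolant} (MNI) $f_n$. On the logistic loss, it converges in direction to the \emph{hard-margin support vector machine} (SVM) $g_n$ \cite{Soudry2018}. The MNI is linear in the labels, and its risk is known for many kernels. The SVM has no closed form, and much less is known about it when the labels are noisy.

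The main link between the two has been \emph{support vector proliferation} (SVP), the event that every training point is a support vector, on which $g_n=f_n$. It was discovered by Muthukumar et al.\ \cite{Muthukumar2021} for Gaussian features. Kaushik, McRae, Davenport and Muthukumar \cite{Kaushik2023} extended it to kernels with structured features. They did so by using the randomness of the labels and by strengthening the conditions under which the MNI interpolates noise harmlessly. Their work suggests a broader question: does the SVM behave like the MNI \emph{whenever} the MNI behaves well?

SVP alone cannot answer this question. It requires all $n$ leave-one-out interpolants to satisfy $y_if_\loo(x_i)<1$ \cite{Hsu2021}, and after a single violation this criterion says nothing about the SVM. In general, the SVM is the MNI of its own support vectors. But these points are selected using the labels, whereas the theory of interpolation needs independent samples. We remove this obstacle by showing that an independent sample is always hidden among the support vectors.

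\subsection{Contributions}
We use the label model of \cite{Kaushik2023}, with regression function $\eta^*(x)=\E[y\mid x]$, but we do not require $\eta^*$ to lie in $\cH$. Our results are as follows.

\paragraph{A random subsample inside the support vectors} For every kernel and design, the support set contains a set that includes each $x_i$ independently with probability $(1-\abs{\eta^*(x_i)})/2$ (Theorem \ref{thm:subsample}). This probability cannot be increased.

\paragraph{Equivalence for arbitrary kernels} The distance between $g_n$ and $f_n$ is bounded by the overshoot $(yh(x)-1)_+$ of either estimator $h$, weighted by a ratio of posterior variances (Theorem \ref{thm:general}). We assume nothing about the eigenvalues, the eigenfunctions or the dimension.

\paragraph{Equal rates for well-conditioned kernels} Under a condition of the type used to analyze ridgeless regression, overshoot determines $\norm{g_n-f_n}_\cH$ up to constants (Theorem \ref{thm:conditioned}). Moreover, for every target $u$ with $\norm{u}_{L_\infty}\le1$ and every rate $\epsilon_n\gtrsim n^{-1/2}$, Theorem \ref{thm:rates} gives
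\[
\norm{g_n-u}_{L_2}=O_P(\epsilon_n)\quad\Longleftrightarrow\quad\norm{f_n-u}_{L_2}=O_P(\epsilon_n).
\]
Taking $u=\eta^*$, the hard-margin SVM estimates the class probabilities exactly when ridgeless regression does, and at the same rate.

\paragraph{Generalization of the kernel SVM} In Section \ref{sec:gen}, we enlarge the consistency region of \cite{Kaushik2023} up to the threshold known for Gaussian features, and we obtain minimax rates. We also treat inner-product kernels, including the Laplace kernel and the ReLU neural tangent kernel (NTK).

\subsection{Related Work}
\paragraph{Support vector proliferation} Conditions for SVP are known for Gaussian and independent features \cite{Muthukumar2021,Hsu2021,Ardeshir2021} and for mixture models \cite{Wang2022,Cao2021}. Lai and Muthukumar \cite{Lai2023} prove approximate equivalences for other losses when the entire Gram matrix is close to a multiple of the identity. The closest work to ours is \cite{Kaushik2023}. For bounded orthonormal systems, it requires the residual Gram matrix to be a multiple of the identity up to relative error $n^{-1/2}$, the target to lie in the leading eigenspace, and an $L_\infty$ condition on the recovered signal. We need the residual Gram matrix only to have a bounded condition number, and Theorem \ref{thm:general} does not need even this. In exchange, our equivalence is approximate and its constants depend on the noise level.

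\paragraph{Generalization in overparameterized settings} Risk bounds for the MNI are available in considerable generality \cite{Bartlett2020,Tsigler2023,McRae2022,Barzilai2024,Zhang2024}. For the SVM, sharp margin bounds are known in the realizable case \cite{Hanneke2026}. Under label noise, consistency has been proved without SVP for a leading subspace of fixed dimension \cite{Shamir2022}, for Gaussian features \cite{Zhou2022}, and for independent features in the proportional regime \cite{Montanari2023}. The first two works relate the SVM to the squared hinge loss, an idea that we borrow for one case of Corollary \ref{cor:bilevel}. We know of no earlier result that transfers convergence rates between the two estimators for general kernels.

\paragraph{Counting arguments and random sampling} Theorem \ref{thm:subsample} is in the spirit of Cover's counting theorem \cite{Cover1965}, and of Steinwart's asymptotic lower bounds on the fraction of support vectors of soft-margin SVMs \cite{Steinwart2003}. Its proof adapts the triangular polynomial argument with which Samei, Semukhin, Yang and Zilles \cite{Samei2014} proved a Sauer-type bound for teaching complexity. Functions that vanish on a random sample are studied in the literature on random information \cite{Hinrichs2020}. We bound them with the PAC-Bayesian margin argument of \cite{Langford2002,McAllester2003}.

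\section{Background and setup}\label{sec:setup}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The norms $\norm{\cdot}_{L_b}$ refer to the input distribution $\mu$. For $z\in\R^n$, $\norm{z}_2$ is the Euclidean norm and $\abs{z}_b=(n^{-1}\sum_i\abs{z_i}^b)^{1/b}$ is the normalized $\ell_b$ norm. The notation $a\lesssim b$ means $a\le Cb$ for a constant $C$. In asymptotic statements, the kernel, the distribution and the target may all change with $n$. A \emph{Bernoulli$(t)$ set} includes each index independently with probability $t$.

\subsection{Reproducing kernel Hilbert spaces}
Let $\cH$ be a separable RKHS on $(X,\mu)$ with measurable kernel $k$ and $\E k(x,x)<\infty$. Write $k_x=k(x,\cdot)$, and let $K=[k(x_i,x_j)]_{ij}$ be the Gram matrix. For $I\subseteq[n]$, define
\[
\sigma_I(x)=\sup\{h(x):\norm{h}_\cH\le1,\ h(x_i)=0\text{ for all }i\in I\}.
\]
This is the distance from $k_x$ to $\spn\{k_{x_i}:i\in I\}$, and $\sigma_I^2(x)$ is the \emph{posterior variance} of the Gaussian process with covariance $k$ observed at these points. It decreases as $I$ grows. We abbreviate $\sigma_\loo=\sigma_{[n]\setminus\{i\}}(x_i)$, so that $\sigma_\loo^{-2}=(K^{-1})_{ii}$. We say that $h$ \emph{vanishes on $I$} if $h(x_i)=0$ for all $i\in I$.

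Some applications use a Mercer expansion $k(x,x')=\sum_\ell\lambda_\ell v_\ell(x)v_\ell(x')$ with $\lambda_1\ge\lambda_2\ge\cdots$. As in \cite{McRae2022,Kaushik2023}, we then set $G=\spn(v_1,\dots,v_p)$. We split functions as $h=h_G+h_\perp$, the Gram matrix as $K=K_G+K_\perp$, and the integral operator as $\cT=\cT_G+\cT_\perp$. The features form a \emph{bounded orthonormal system} (BOS) on $G$ if $\sum_{\ell\le p}v_\ell^2(x)\lesssim p$ for all $x$. They are \emph{sub-Gaussian} (SG) if the $v_\ell(x)$ are independent, centered and uniformly sub-Gaussian.

\subsection{Classification setting}
The training pairs $(x_i,y_i)$ and the test pair $(x,y)$ are i.i.d. The \emph{local Bayes error} is
\[
\varrho(x)=\tfrac12(1-\abs{\eta^*(x)}).
\]
The labels have \emph{noise level} $\rho>0$ if $\varrho(x)\ge\rho$ for all $x$. For example, this holds for any distribution after its labels are flipped independently with probability $\rho\le1/2$. The excess classification risk of a function $h$ satisfies, for every $t>0$,
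\begin{equation}\label{eq:excess}
\cE(h)\le\E\big[\abs{\eta^*(x)}\one\{\sign h(x)\ne\sign\eta^*(x)\}\big]\le t^{-1}\norm{h-t\eta^*}_{L_2}.
\end{equation}
The \emph{overshoot} of $h$ is $\omega(h)=(\E_{x,y}(yh(x)-1)_+^2)^{1/2}$. It is $1$-Lipschitz with respect to $\norm{\cdot}_{L_2}$, and
\begin{equation}\label{eq:overshoot}
\omega(h)\le\norm{h-u}_{L_2}\ \text{ if }\norm{u}_{L_\infty}\le1,\qquad
\omega(h)\le\frac{\norm{h-u}_{L_4}^2}{4c}\ \text{ if }\norm{u}_{L_\infty}\le1-c.
\end{equation}
The second bound uses $(t-c)_+\le t^2/(4c)$ for $c>0$.

\subsection{Ridgeless kernel regression and kernel SVM}
When $K$ is non-singular, both problems in \eqref{eq:estimators} have unique solutions. When it is singular, we set $f_n=g_n=0$. We write $f_\loo$ and $g_\loo$ for the estimators trained without the $i$th pair, and $f_{n-1}$ and $g_{n-1}$ when $i=n$. The MNI is $f_n=\sum_i\hat\beta_ik_{x_i}$ with $\hat\beta=K^{-1}y$. Block inversion gives the standard leave-one-out formulas
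\begin{equation}\label{eq:loo}
\hat\beta_i=\frac{y_i-f_\loo(x_i)}{\sigma_\loo^2},\qquad
\norm{f_n-f_\loo}_\cH=\frac{\abs{y_i-f_\loo(x_i)}}{\sigma_\loo}.
\end{equation}
The SVM is the unique feasible function of the form
\begin{equation}\label{eq:kkt}
g_n=\sum_ia_iy_ik_{x_i},\qquad a_i\ge0,\qquad a_i(y_ig_n(x_i)-1)=0.
\end{equation}
Its \emph{support set} is $S=\{i:a_i>0\}$, and $\norm{g_n}_\cH^2=\sum_ia_i$. Finally, we define the leave-one-out overshoots
\[
w_i=(y_if_\loo(x_i)-1)_+,\qquad s_i=(y_ig_\loo(x_i)-1)_+,\qquad\hat\omega_f=\abs{w}_2,\qquad\hat\omega_g=\abs{s}_2.
\]

\section{Main results}\label{sec:results}
We begin with the structure of the support set and the resulting bound for arbitrary kernels. We then sharpen this bound for well-conditioned kernels and derive generalization guarantees. The theorems are proved in Section \ref{sec:proofs}, and the propositions and corollaries in the appendices.

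\subsection{A random subsample inside the support vectors}
\begin{theorem}[Support vectors contain a random subsample]\label{thm:subsample}
Fix any kernel and any points $x_1,\dots,x_n$ with non-singular Gram matrix. Let the labels be independent with $\E y_i=\eta^*(x_i)$. Then the labels can be coupled with a random set $R\subseteq[n]$, which includes each $i$ independently with probability $\varrho(x_i)$, so that $R\subseteq S$ almost surely.
\end{theorem}

We call $R$ the \emph{thinned sample}. Its law does not involve the kernel, and under random design the pairs $(x_i,\one\{i\in R\})$ are i.i.d. (If $K$ is singular, we draw $R$ from the same law independently of the labels.)

The probability $\varrho(x_i)$ is optimal. Take the linear kernel with $x_1=e_1$ and $x_j=2e_1+e_j$ for $j\ge2$, where the $e_j$ are the standard basis vectors. Then \eqref{eq:kkt} gives $S=\{1\}\cup\{j:y_j\ne y_1\}$. If $y_1=1$ surely and $\eta^*(x_j)>0$, each $j\ge2$ belongs to $S$ with probability exactly $\varrho(x_j)$. If instead $y_1=-1$ surely, then no point carrying its less likely label is a support vector. So $R$ cannot simply be taken to be the set of mislabeled points.

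\subsection{General bound for SVM equivalence}
The next result compares $g_n$ and $f_n$ for any kernel and input distribution. The kernel enters its constants only through the ratio of the posterior variances given about $\rho n/4$ points and given $n-1$ points.

\begin{theorem}[Equivalence for arbitrary kernels]\label{thm:general}
Let $2<b<\infty$, $b'=b/(b-1)$ and $\nu>b/(b-2)$. Suppose that $K$ is almost surely non-singular and that the labels have noise level $\rho$, with $\rho n\ge16$. Let $N\sim\operatorname{Bin}(\lfloor n/2\rfloor,\rho/2)$ be independent of the data, and suppose that $\tau^2\coloneqq(\E\sigma_{[N]}^{2\nu}(x))^{1/\nu}$ is finite. For $h\in\{f,g\}$, define the weighted overshoot
\[
\Omega_h=\bigg(\E\bigg[\frac{\tau^2}{\sigma_{[n-1]}^2(x)}\,\big(yh_{n-1}(x)-1\big)_+\bigg]^b\bigg)^{1/b}.
\]
Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\norm{g_n-f_n}_{L_{b'}}\le\frac{C}{\rho\,\delta^{3/2}}\min(\Omega_f,\Omega_g),
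\]
where $C$ depends only on $b$ and $\nu$.
\end{theorem}

Since $(yh(x)-1)_+\le\abs{h(x)-\eta^*(x)}$, the weighted error of either estimator bounds its distance to the other.

The weight can stay bounded when the smallest eigenvalue of $K$ is far below the typical posterior variance. Consider the Laplace kernel on $[0,1]^d$ with $d$ fixed, and a density bounded above and below. Then $\sigma_I^2(x)$ is comparable to the distance from $x$ to the nearest $x_i$ with $i\in I$. The upper bound follows by comparing $k_x$ with $k_{x_i}$, and the lower bound by rescaling a bump function in the Sobolev space $H^{(d+1)/2}$. For fixed $\rho$, the weight therefore has bounded moments of every order less than $d$, uniformly in $n$.

\subsection{Improvement for well-conditioned kernels}
To compare convergence rates, we want the same norm on both sides. This is possible under the following condition.

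\begin{assumption}\label{assump}
For some $\alpha>0$, $\kappa\ge1$ and $\delta\ge0$, the inputs and the thinned sample satisfy both of the following with probability at least $1-\delta$:
\begin{enumerate}
\item (Gram matrix lower bound) $K\succeq\alpha I_n$.
\item (Sampling inequality) Every $h\in\cH$ that vanishes at all but at most one of the indices in $R$ satisfies
\[
\max\Big(n\norm{h}_{L_2}^2,\ \sum_{i=1}^nh(x_i)^2\Big)\le\kappa\alpha\norm{h}_\cH^2.
\]
\end{enumerate}
\end{assumption}

The assumption refers to neither estimator and involves only independent samples. The parameter $\kappa$ is a condition number for the part of the kernel that the thinned sample does not determine. It is bounded under the usual hypotheses for ridgeless regression \cite{Tsigler2023,McRae2022,Kaushik2023}. Up to logarithmic factors, it can be controlled for every bounded kernel.

\begin{proposition}[Sufficient conditions]\label{prop:verify}
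Suppose that the labels have noise level $\rho$, with $\rho n\ge16$. Assumption \ref{assump} holds with $\delta=\delta_0+1/n$ in each of the following cases.
\begin{enumerate}
\item[(a)] $k(x,x)\le1$ for all $x$, and $K\succeq\alpha I_n$ with probability at least $1-\delta_0$. Then $\kappa\lesssim\log^2n/(\rho\alpha)$.
\item[(b)] $\alpha_LI_n\preceq K_\perp\preceq\alpha_UI_n$ with probability at least $1-\delta_0$, and the features are either BOS with $\rho n\ge Cp\log n$ or SG with $\rho n\ge C(p+\log n)$. Then $\alpha=\alpha_L$ and $\kappa\lesssim(\alpha_U+n\lambda_{p+1})/(\rho\alpha_L)$.
\end{enumerate}
If $p=0$ in (b), no condition on the labels or the features is needed, and one can take $\kappa=(\alpha_U+n\lambda_1)/\alpha_L$.
\end{proposition}

\begin{theorem}[Overshoot determines the distance]\label{thm:conditioned}
Suppose that Assumption \ref{assump} holds, and let $D=\sqrt{\alpha/n}\,\norm{g_n-f_n}_\cH$. On the event in the assumption,
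\begin{equation}\label{eq:twosided}
\max\Big(\frac{\hat\omega_f}{\kappa},\frac{\hat\omega_g}{\sqrt\kappa}\Big)\le D\le\min\big(\sqrt\kappa\,\hat\omega_f,\ \hat\omega_g\big),\qquad\norm{g_n-f_n}_{L_2}\le\sqrt\kappa\,D.
\end{equation}
Moreover, for all $\epsilon>0$ and $t\ge1$,
\begin{align}
\P\big(\norm{g_n-f_n}_{L_2}>\sqrt\kappa\,t\epsilon\big)&\le\delta+t^{-2}+\P(\omega(g_n)>\epsilon),\label{eq:fromg}\\
\P\big(\norm{g_n-f_n}_{L_2}>2\kappa t\epsilon\big)&\le\delta+t^{-2}+\P(\omega(f_n)>\epsilon)+4\kappa\P(\omega(f_{n-1})>2\epsilon).\label{eq:fromf}
\end{align}
\end{theorem}

Inequality \eqref{eq:twosided} is a stable version of the leave-one-out criterion of \cite{Hsu2021}, which corresponds to zero overshoot. It remains informative when SVP fails. For example, take $d$ isotropic Gaussian features with $n\ll d\ll n\log n$ and labels independent of the features. Then SVP fails with high probability \cite{Ardeshir2021}. On the other hand, $\kappa=O(1)$ by the case $p=0$ of Proposition \ref{prop:verify}, and with high probability $f_n(x)$ and $f_{n-1}(x)$ are centered Gaussians with variance at most $2n/d$. So \eqref{eq:fromf} gives $\norm{g_n-f_n}_{L_2}=O_P(e^{-d/(8n)})$.

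Combining Theorem \ref{thm:conditioned} with \eqref{eq:overshoot} gives our main consequence.

\begin{theorem}[The SVM and the MNI have the same rates]\label{thm:rates}
Suppose that Assumption \ref{assump} holds. Let $\norm{u}_{L_\infty}\le1$, $\epsilon\ge\sqrt{\kappa/n}$ and $t\ge1$. For both $(h,h')=(g_n,f_n)$ and $(h,h')=(f_n,g_n)$,
\[
\P\big(\norm{h-u}_{L_2}>7\kappa t\epsilon\big)\le\frac1{t^2}+5\kappa\Big(\delta+\P\big(\norm{h'-u}_{L_2}>\epsilon\big)\Big)+\frac{16\kappa^2}{n}.
\]
In particular, suppose that $\kappa=O(1)$ and $\delta\to0$. Then, for every $\epsilon_n\gtrsim n^{-1/2}$, we have $\norm{g_n-u}_{L_2}=O_P(\epsilon_n)$ if and only if $\norm{f_n-u}_{L_2}=O_P(\epsilon_n)$.
\end{theorem}

The lower bound in \eqref{eq:twosided} is in the Hilbert norm. When the residual Gram matrix concentrates, overshoot also forces the test predictions to differ.

\begin{proposition}[Converse for test predictions]\label{prop:converse}
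In the setting of Proposition \ref{prop:verify}(b), with probability at least $1-\delta$,
\[
\norm{g_n-f_n}_{L_2}\ge\frac{\hat\omega_g}{\sqrt2}\Big(\frac{\hat\omega_g}{1+\hat\omega_g}-\frac{\alpha_U-\alpha_L}{\alpha_L}\Big).
\]
Hence, if $\kappa=O(1)$, $\delta\to0$ and $\alpha_U/\alpha_L\to1$, then $\norm{g_n-f_n}_{L_2}\to0$ in probability if and only if $\hat\omega_f\to0$ in probability.
\end{proposition}

\subsection{Generalization of the kernel SVM}\label{sec:gen}
\subsubsection{The bi-level ensemble}
The bi-level ensemble \cite{Muthukumar2021,McRae2022,Kaushik2023} has fixed parameters $\beta>1$, $0<r<1$ and $q<\beta-r$. There are $d=n^\beta$ features. The first $p=n^r$ have eigenvalue $1$, and the others have eigenvalue $n^{-\beta+r+q}$. The MNI shrinks the signal by the factor $\bar s=(1+n^{r+q-1})^{-1}$.

\begin{corollary}[Kernel SVM in the bi-level ensemble]\label{cor:bilevel}
Suppose either that the features are SG, or that they are BOS on $G$ with $\beta>2$ and $\sup_x\abs{\sum_{\ell>p}(v_\ell^2(x)-1)}\lesssim n^{\beta/2+1}$.
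\begin{enumerate}
\item If $q\ge1-r$ or the labels have a constant noise level, then
\[
\cE(g_n)\le\norm{\bar s^{-1}g_n-\eta^*}_{L_2}=O_P\Big(\norm{\eta^*_\perp}_{L_2}+\sqrt{p/n}+\bar s^{-1}\sqrt{n/d}\Big)+o_P(1-\bar s).
\]
\item If $\eta^*\in G$, then, with no condition on the noise, $\cE(g_n)\to0$ in probability whenever
\[
q<1-r+\frac{\beta-1}{2}.
\]
\end{enumerate}
\end{corollary}

The threshold in the second part is the one that \cite{Muthukumar2021} found to be necessary and sufficient for the MNI with Gaussian features and a one-sparse target. Corollary 3 of \cite{Kaushik2023} additionally requires $q<\frac32(1-r)$ and, for BOS features, $r<2/3$ and $\beta>3$.

The first part yields optimal rates. Take the real Fourier basis on $[0,1]$, a constant noise level, and $\eta^*$ in a periodic Sobolev ball of order $m$, so that $\norm{\eta^*_\perp}_{L_2}\lesssim p^{-m}$. With $r=1/(2m+1)$, $q=0$ and $\beta>2$, we obtain
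\[
\norm{g_n-\eta^*}_{L_2}=O_P\big(n^{-m/(2m+1)}\big).
\]
Thus a hard-margin SVM, which classifies every noisy training label correctly, estimates the class probabilities at the minimax rate.

\subsubsection{Inner-product kernels}
Now let $k(x,x')=\varphi(\ip{x}{x'})$ on the unit sphere of $\R^d$, where $\varphi(t)=\sum_jc_jt^j$ is fixed, $c_j\ge0$ and $\varphi(1)=1$.

\begin{corollary}[Inner-product kernels]\label{cor:inner}
Suppose that the labels have noise level $\rho$, with $\rho n\ge16$.
\begin{enumerate}
\item Let $\mu$ and $d$ be arbitrary. Suppose that $\sum_{j\ge L}c_j\gtrsim L^{-1/2}$ for all $L\ge1$, and that $\max_{i\ne j}\abs{\ip{x_i}{x_j}}\le1-\theta$ with probability at least $1-\delta_0$. Then Theorems \ref{thm:conditioned} and \ref{thm:rates} hold with $\delta=\delta_0+1/n$ and
\[
\kappa\lesssim\frac{\log^{5/2}n}{\rho\sqrt\theta}.
\]
\item Let $\mu$ be uniform, let $\varphi\in C^\infty[-1,1]$ with all $c_j>0$, and let $\rho$ be constant. Suppose that $n\asymp d^\gamma$ for a non-integer $\gamma>0$, and put $l=\lfloor\gamma\rfloor$. Then Assumption \ref{assump} holds with $\kappa=O(1)$ and $\delta\to0$. If $\eta^*$ satisfies the source condition of order $m>0$ in \cite[Assumption 2]{Zhang2024}, and $\epsilon_n^2=d^{l-\gamma}+d^{\gamma-l-1}+d^{-(l+1)m}$, then
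\[
\norm{g_n-\eta^*}_{L_2}=O_P(\epsilon_n)\qquad\text{and}\qquad\norm{g_n-f_n}_{L_2}=O_P(\epsilon_n^2).
\]
\end{enumerate}
\end{corollary}

The Laplace kernel and the two-layer ReLU NTK satisfy $1-\varphi(t)\sim c\sqrt{1-t}$ as $t\uparrow1$. By Karamata's Tauberian theorem, they satisfy the tail condition in the first part. For these kernels, the two losses therefore give the same error up to polylogarithmic factors on any noisy distribution with separated samples, in the sense of Theorem \ref{thm:rates}. The second part includes the Gaussian kernel. There, $\epsilon_n$ is the exact rate of the MNI \cite{Zhang2024}, so the difference between the estimators is of second order.

\section{Proofs of main theorems}\label{sec:proofs}
\subsection{Overview of analysis}
Let $\Delta=g_n-f_n$. We first express $\norm{\Delta}_\cH^2$ as a pairing between the training values of $\Delta$ and the overshoot of the MNI. Since $\Delta$ vanishes on $S$, Theorem \ref{thm:subsample} shows that it also vanishes on an independent sample. Its training and test values are therefore small compared with $\norm{\Delta}_\cH$. Substituting this into the pairing bounds $\norm{\Delta}_\cH$.

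\begin{lemma}[Overshoot identity]\label{lem:identity}
Suppose that $K$ is non-singular. Then $\Delta(x_i)=y_is_i$ for all $i$, and $g_\loo=g_n$ whenever $s_i>0$. The function $\Delta$ vanishes on $S$, $\ip{\Delta}{g_n}_\cH=0$, and
\begin{equation}\label{eq:identity}
\norm{\Delta}_\cH^2=\norm{f_n}_\cH^2-\norm{g_n}_\cH^2=\sum_{i=1}^n\frac{s_i\,(y_if_\loo(x_i)-1)}{\sigma_\loo^2}\le\sum_{i=1}^n\frac{s_iw_i}{\sigma_\loo^2}.
\end{equation}
\end{lemma}
\begin{proof}
If $y_ig_\loo(x_i)\ge1$, then $g_\loo$ is feasible for the full problem, so $g_n=g_\loo$. Otherwise $g_n\ne g_\loo$. This forces $a_i>0$, since $g_n$ would otherwise satisfy \eqref{eq:kkt} for the reduced problem, and hence $y_ig_n(x_i)=1$. In both cases $y_ig_n(x_i)=1+s_i$, which means $\Delta(x_i)=y_is_i$.

By \eqref{eq:kkt}, $a_is_i=0$ for all $i$. So $\Delta$ vanishes on $S$ and $\ip{\Delta}{g_n}_\cH=\sum_ia_is_i=0$, which gives the first equality. It also gives $\norm{\Delta}_\cH^2=-\ip{\Delta}{f_n}_\cH=-\sum_i\hat\beta_iy_is_i$, and \eqref{eq:loo} completes the proof.
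\end{proof}

\subsection{The random subsample}
\begin{proof}[Proof of Theorem \ref{thm:subsample}]
Generate the labels as follows. Put each $i$ into a set $U$ independently with probability $2\varrho(x_i)$. Set $y_i=\sign\eta^*(x_i)$ for $i\notin U$, and let $z=(y_i)_{i\in U}$ be uniform on $\{-1,1\}^U$. This gives the correct law. Condition on $U$. For each $z$, let $y^z$ be the full label vector and $g^z=\sum_ia_i^zy_i^zk_{x_i}$ its SVM, and let $S_z=\{i\in U:a_i^z>0\}$.

Suppose that $z'\ne z$ agrees with $z$ on $S_z$. Then $y^{z'}$ agrees with $y^z$ on the entire support set of $g^z$, so
\[
\ip{g^{z'}}{g^z}_\cH=\sum_ia_i^zy_i^zg^{z'}(x_i)\ge\sum_ia_i^z=\norm{g^z}_\cH^2.
\]
It follows that $\norm{g^{z'}}_\cH^2\ge\norm{g^z}_\cH^2+\norm{g^{z'}-g^z}_\cH^2$. The two functions have opposite signs at some training point, and therefore
\begin{equation}\label{eq:order}
\norm{g^{z'}}_\cH>\norm{g^z}_\cH.
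\end{equation}

Now consider the square matrix
\[
M_{z,z'}=\prod_{i\in S_z}(1+z_iz_i'),\qquad z,z'\in\{-1,1\}^U.
\]
Its diagonal entries are positive, and $M_{z,z'}\ne0$ only if $z'$ agrees with $z$ on $S_z$. By \eqref{eq:order}, it is triangular once the sign vectors are sorted by $\norm{g^z}_\cH$. Hence it is invertible. Write $\chi_T(z)=\prod_{i\in T}z_i$ for $T\subseteq U$. Expanding the product gives a factorization $M=VW$ into square matrices of size $2^{\abs U}$, where
\[
V_{z,T}=\one\{T\subseteq S_z\}\,\chi_T(z),\qquad W_{T,z'}=\chi_T(z').
\]
Thus $\det V\ne0$, and some term of its permutation expansion is non-zero. This term gives a bijection $z\mapsto T(z)$ from $\{-1,1\}^U$ to the subsets of $U$ with $T(z)\subseteq S_z$ for every $z$.

Set $R=T(z)$, so that $R\subseteq S$. Given $U$, the set $R$ is a uniformly random subset of $U$. Unconditionally, it therefore includes each $i$ independently with probability $\varrho(x_i)$. The bijection can be chosen to depend only on the family $(S_z)_z$, which takes finitely many values, so the coupling is measurable in the inputs.
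\end{proof}

\subsection{Proof for arbitrary kernels}
For a sample of size $n'\in\{n-1,n\}$ with thinned sample $R$, let $A_{n'}$ be the supremum of $\norm{h}_{L_{b'}}$ over all $h$ that vanish on $R$ and have $\norm{h}_\cH\le1$. For the sample of size $n$, let $B$ be the supremum of $\abs{(h(x_i))_i}_{b'}$ over the same functions.

\begin{lemma}[Functions vanishing on the thinned sample]\label{lem:radii}
In the setting of Theorem \ref{thm:general}, each of $\E A_{n-1}^2$, $\E A_n^2$ and $\E B^2$ is at most $C\tau^2/(\rho n)$.
\end{lemma}
\begin{proof}
Since $\varrho\ge\rho$, we may assume that $R\supseteq R_1\cup R_2$, where $R_1$ and $R_2$ are Bernoulli$(\rho/2)$ sets, independent of each other and of the inputs. Define $\gamma$ by $1/\gamma=1/b'-1/(2\nu)$. The condition on $\nu$ gives $1<\gamma<2$.

For $I\subseteq R_1$, let $\Pi$ be the orthogonal projection onto the functions vanishing on $I$. Set $\phi(x)=\Pi k_x/\sigma_I(x)$, with $\phi(x)=0$ if $\sigma_I(x)=0$. Then $\norm{\phi(x)}_\cH\le1$, and every $h$ that vanishes on $R$ satisfies
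\[
h(x)=\sigma_I(x)\ip{h}{\phi(x)}_\cH,\qquad\ip{h}{\phi(x_i)}_\cH=0\quad(i\in R_2).
\]
For any probability measure $\pi$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\norm{h}_{L_{b'}(\pi)}\le\norm{\sigma_I}_{L_{2\nu}(\pi)}\norm{\ip{h}{\phi}_\cH}_{L_\gamma(\pi)}.
\end{equation}
We bound the last factor by Lemma \ref{lem:vanish} in Appendix \ref{app:technical}, with $m=\rho n/16$.

For $A_{n'}$, take $\pi=\mu$ and $I=\{i\in R_1:i\le n/2\}$, and condition on $I$ and the first $\lfloor n/2\rfloor$ inputs. Let $Z$ consist of the points $x_i$ with $i\in R_2$ and $n/2<i\le n'$. There are at least $n/4$ indices in this range, so for every measurable $F$,
\[
\E e^{-\abs{Z\cap F}}\le\big(1-\tfrac\rho2(1-e^{-1})\mu(F)\big)^{n/4}\le e^{-m\mu(F)}.
\]
Lemma \ref{lem:vanish}, \eqref{eq:holder} and Jensen's inequality give $\E A_{n'}^2\le(C/m)\E\norm{\sigma_I}_{L_{2\nu}}^2\le C\tau^2/m$.

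For $B$, take $I=R_1$, and condition on $R_1$ and all the inputs. Identify each point with its index, let $\pi$ be uniform on $[n]$, and let $Z=R_2$. Then $\E e^{-\abs{Z\cap F}}\le e^{-\rho\abs F/4}\le e^{-m\pi(F)}$. Moreover, $\E\sigma_{R_1}^{2\nu}(x_i)\le\E\sigma_{R_1\setminus\{i\}}^{2\nu}(x_i)\le\tau^{2\nu}$, because $\abs{R_1\setminus\{i\}}$ stochastically dominates $N$. The same argument gives $\E B^2\le C\tau^2/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
By Theorem \ref{thm:subsample} and Lemma \ref{lem:identity}, $\Delta$ vanishes on $R$. Hence
\begin{equation}\label{eq:AB}
\abs{s}_{b'}\le B\norm{\Delta}_\cH,\qquad\norm{\Delta}_{L_{b'}}\le A_n\norm{\Delta}_\cH.
\end{equation}
Put $\tilde w_i=w_i/\sigma_\loo^2$ and $\tilde s_i=s_i/\sigma_\loo^2$. By exchangeability, $\E\abs{\tilde w}_b^b=(\Omega_f/\tau^2)^b$ and $\E\abs{\tilde s}_b^b=(\Omega_g/\tau^2)^b$. From \eqref{eq:identity}, \eqref{eq:AB} and H\"older's inequality,
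\begin{equation}\label{eq:viaf}
\norm{\Delta}_\cH\le nB\abs{\tilde w}_b.
\end{equation}

For a bound in terms of the SVM, let $\Delta_\loo=g_\loo-f_\loo$ and $\psi_i=\abs{\Delta_\loo(x_i)}/\norm{\Delta_\loo}_\cH$, with $0/0=0$. If $s_i>0$, then $g_\loo=g_n$, so Lemma \ref{lem:identity} for the reduced sample gives
\[
\norm{\Delta_\loo}_\cH^2=\norm{f_\loo}_\cH^2-\norm{g_n}_\cH^2\le\norm{f_n}_\cH^2-\norm{g_n}_\cH^2=\norm{\Delta}_\cH^2.
\]
For these indices, $y_if_\loo(x_i)-1=s_i-y_i\Delta_\loo(x_i)\le s_i+\psi_i\norm{\Delta}_\cH$. Substituting this into the equality in \eqref{eq:identity} yields
\begin{equation}\label{eq:viag}
\norm{\Delta}_\cH\le n\big(B+\abs{\psi}_{b'}\big)\abs{\tilde s}_b.
\end{equation}
Since $x_i$ is independent of $\Delta_\loo$, the second inequality in \eqref{eq:AB} for $n-1$ points gives $\E\abs{\psi}_{b'}^{b'}\le\E A_{n-1}^{b'}$.

We take expectations in \eqref{eq:viaf} and \eqref{eq:viag}, using H\"older's inequality, $b'<2$ and Lemma \ref{lem:radii}. This gives
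\[
\E\norm{\Delta}_\cH\le C\sqrt{\frac n\rho}\,\frac{\min(\Omega_f,\Omega_g)}{\tau}.
\]
By Markov's inequality, with probability at least $1-\delta$ we have both $\norm{\Delta}_\cH\le(2/\delta)\E\norm{\Delta}_\cH$ and $A_n\le C\tau/\sqrt{\rho n\delta}$. The theorem now follows from \eqref{eq:AB}.
\end{proof}

\subsection{Proofs for well-conditioned kernels}
Let $\mathcal G$ be the event in Assumption \ref{assump}, under the coupling of Theorem \ref{thm:subsample}. On $\mathcal G$, for every $i$,
\begin{equation}\label{eq:stability}
\alpha\le\sigma_\loo^2\le\kappa\alpha,\qquad\norm{f_n-f_\loo}_{L_2}\le\sqrt{\kappa/n}\,\abs{y_i-f_\loo(x_i)}.
\end{equation}
The lower bound holds because $(K^{-1})_{ii}\le1/\alpha$. The other two follow by applying the sampling inequality to functions that vanish on $[n]\setminus\{i\}$, together with \eqref{eq:loo}.

\begin{proof}[Proof of Theorem \ref{thm:conditioned}]
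We first work on $\mathcal G$. Since $\Delta$ vanishes on $R$ and $\abs{\Delta(x_i)}=s_i$, the sampling inequality gives $\norm{\Delta}_{L_2}\le\sqrt\kappa D$ and $\hat\omega_g\le\sqrt\kappa D$. By \eqref{eq:identity} and \eqref{eq:stability},
\[
D^2\le\hat\omega_g\hat\omega_f\le\sqrt\kappa\,D\,\hat\omega_f,
\]
so $D\le\sqrt\kappa\,\hat\omega_f$. Next, write $\Delta=\sum_i\zeta_ik_{x_i}$ with $\zeta_i=a_iy_i-\hat\beta_i$. Then $\norm{K\zeta}_2=\norm{s}_2$, so
\[
\alpha\norm{\zeta}_2^2\le\zeta^\top K\zeta=\norm{\Delta}_\cH^2\le\norm{s}_2^2/\alpha.
\]
The right inequality is $D\le\hat\omega_g$. Since $a_i\ge0$, \eqref{eq:loo} and \eqref{eq:stability} give $\abs{\zeta_i}\ge(-y_i\hat\beta_i)_+=w_i/\sigma_\loo^2\ge w_i/(\kappa\alpha)$. The left inequality then gives $D\ge\hat\omega_f/\kappa$. This proves \eqref{eq:twosided}.

For \eqref{eq:fromg}, recall that $s_i>0$ implies $g_\loo=g_n$. So, on $\mathcal G\cap\{\omega(g_n)\le\epsilon\}$,
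\[
\hat\omega_g^2=\frac1n\sum_is_i^2\one\{\omega(g_\loo)\le\epsilon\}.
\]
Given all pairs but the $i$th, $s_i^2$ has mean $\omega(g_\loo)^2$. The right side therefore has expectation at most $\epsilon^2$. Markov's inequality and \eqref{eq:twosided} give \eqref{eq:fromg}.

For \eqref{eq:fromf}, define the events
\[
F_i=\Big\{\omega(f_\loo)>2\epsilon\ \text{ and }\ w_i^2>\frac{n}{4\kappa}\omega(f_\loo)^2\Big\}.
\]
Markov's inequality, conditional on all pairs but the $i$th, gives $\P(F_i)\le(4\kappa/n)\P(\omega(f_{n-1})>2\epsilon)$. Suppose that $\mathcal G$ holds, $\omega(f_n)\le\epsilon$, and no $F_i$ occurs. If $w_i>0$, then $\abs{y_i-f_\loo(x_i)}=w_i$, so \eqref{eq:stability} gives
\[
\omega(f_\loo)\le\epsilon+\sqrt{\kappa/n}\,w_i.
\]
If $\omega(f_\loo)$ exceeded $2\epsilon$, this would imply $F_i$. Hence $\hat\omega_f^2=n^{-1}\sum_iw_i^2\one\{\omega(f_\loo)\le2\epsilon\}$, and the right side has expectation at most $4\epsilon^2$. Markov's inequality, a union bound over the $F_i$, and $\norm{\Delta}_{L_2}\le\kappa\hat\omega_f$ give \eqref{eq:fromf}.
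\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
For $(h,h')=(f_n,g_n)$, the claim follows from \eqref{eq:overshoot}, \eqref{eq:fromg} and the triangle inequality.

For the other order, let $P_0=\P(\norm{f_n-u}_{L_2}>\epsilon)$ and $Y=\norm{f_{n-1}-u}_{L_2}$. By Markov's inequality, $\abs{f_{n-1}(x_n)-u(x_n)}\le\sqrt{n/(4\kappa)}\,Y$ except with probability $4\kappa/n$. If this holds together with $\mathcal G$ and $\norm{f_n-u}_{L_2}\le\epsilon$, then \eqref{eq:stability} gives
\[
Y\le\epsilon+\sqrt{\kappa/n}\,\big(2+\sqrt{n/(4\kappa)}\,Y\big)\le3\epsilon+Y/2.
\]
Thus $\P(Y>6\epsilon)\le\delta+P_0+4\kappa/n$. Applying \eqref{eq:fromf} with $3\epsilon$ in place of $\epsilon$, and using \eqref{eq:overshoot}, we obtain
\[
\P(\norm{\Delta}_{L_2}>6\kappa t\epsilon\text{ or }\norm{f_n-u}_{L_2}>\epsilon)\le\delta+t^{-2}+P_0+4\kappa(\delta+P_0+4\kappa/n).
\]
Here $P_0$ appears only once outside the parentheses, because the event $\{\omega(f_n)>3\epsilon\}$ excluded in the proof of \eqref{eq:fromf} is contained in $\{\norm{f_n-u}_{L_2}>\epsilon\}$. The triangle inequality completes the proof.
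\end{proof}

\section{Discussion}
Our results identify overshoot as the source of the difference between the two training losses in kernel machines. Label noise is what makes this relation stable, because it forces an independent sample into the support set. Without noise the thinned sample is empty, and Assumption \ref{assump} requires the entire Gram matrix to be well conditioned, as in the original work on SVP \cite{Muthukumar2021,Hsu2021}.

Several questions remain. We have not shown that the factor $1/\rho$ in Theorem \ref{thm:general} is optimal. When the overshoot does not vanish, our bounds do not determine which estimator has the smaller classification error. Finally, we have treated only binary labels and the SVM without an intercept. A multiclass analogue of Theorem \ref{thm:subsample} would bring the theory closer to the experiments of \cite{Hui2021}.

\appendix
\section{Concentration bounds and technical lemmas}\label{app:technical}
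We use the following bounds of \cite{McRae2022}, as restated in \cite[Appendix B]{Kaushik2023}. Let $\Phi\in\R^{m\times p}$ contain the values of $v_1,\dots,v_p$ at $m$ i.i.d.\ points. With probability at least $1-e^{-t}$,
\begin{equation}\label{eq:cov}
\norm{m^{-1}\Phi^\top\Phi-I_p}\lesssim\sqrt\vartheta+\vartheta,\qquad\vartheta=\begin{cases}p(t+\log p)/m&\text{(BOS)},\\(p+t)/m&\text{(SG)}.\end{cases}
\end{equation}
For arbitrary features,
\begin{equation}\label{eq:res}
\E\norm{K_\perp-(\tr\cT_\perp)I_n}^2\lesssim n^2\tr\cT_\perp^2+\sup_x\Big|\sum_{\ell>p}\lambda_\ell(v_\ell^2(x)-1)\Big|^2.
\end{equation}
For SG features, with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:ressg}
\norm{K_\perp-(\tr\cT_\perp)I_n}\lesssim\sqrt{n\tr\cT_\perp^2}+n\lambda_{p+1}.
\end{equation}

The next lemma applies the PAC-Bayesian margin argument \cite{Langford2002,McAllester2003} at all dyadic scales.

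\begin{lemma}[Linear functionals vanishing on a random set]\label{lem:vanish}
Let $\pi$ be a probability measure on a measurable space, and let $\phi$ be a measurable map from this space to the unit ball of $\cH$. Let $m\ge1$. Let $Z$ be a random finite multiset such that $\abs Z$ is binomial with mean at most $8m$, and $\E e^{-\abs{Z\cap F}}\le e^{-m\pi(F)}$ for all measurable $F$. Define
\[
\Gamma_\gamma=\sup\big\{\norm{\ip{h}{\phi}_\cH}_{L_\gamma(\pi)}:\norm{h}_\cH\le1,\ \ip{h}{\phi(z)}_\cH=0\text{ for all }z\in Z\big\}.
\]
Then $\E\Gamma_\gamma^2\le C_\gamma/m$ for $1\le\gamma<2$. For $n\ge\max(m,3)$, we have $\Gamma_2^2\le C\log^2n/m$ with probability at least $1-n^{-2}$.
\end{lemma}
\begin{proof}
Fix an integer $j\ge0$ with $4^j\le m$, and let $t_j=2^j/\sqrt m$. Let $(e_\ell)$ be an orthonormal basis of $\cH$. Under $P_j$, let $(W_\ell)$ be independent centered Gaussians of variance $t_j^2/(16(j+1))$. Define $W(z)=\sum_\ell W_\ell\ip{e_\ell}{\phi(z)}_\cH$, which converges almost surely for each $z$, and set it to zero where it diverges. Let
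\[
F=\{z:\abs{W(z)}>t_j/2\},\qquad\Xi_j=\E_{P_j}\exp\big(m\pi(F)-\abs{Z\cap F}\big).
\]
Then $\Xi_j$ depends only on $Z$, and $\E\Xi_j\le1$ by Fubini's theorem.

Take any $h$ in the supremum, and write $\psi=\ip{h}{\phi}_\cH$. Let $Q$ be obtained from $P_j$ by shifting each $W_\ell$ by $\ip{h}{e_\ell}_\cH$. Its relative entropy with respect to $P_j$ is at most $8(j+1)/t_j^2=8(j+1)4^{-j}m$. For each $z$, the Gaussian tail bound gives
\[
Q\big(\abs{W(z)-\psi(z)}>t_j/2\big)\le e^{-2(j+1)}\le4^{-j-1}.
\]
Hence $\E_Q\pi(F)\ge\frac34\pi(\abs\psi>t_j)$ and $\E_Q\abs{Z\cap F}\le4^{-j-1}\abs Z$. The Donsker--Varadhan inequality now gives
\[
\tfrac34m\,\pi(\abs\psi>t_j)\le4^{-j-1}\abs Z+8(j+1)4^{-j}m+\log\Xi_j.
\]
Let $\Xi=\sum_j2^{-j-1}\Xi_j$ and $L=1+\abs Z/m+(\log\Xi)_+$. Using $\log\Xi_j\le j+1+(\log\Xi)_+$ and $1/m\le4^{-j}$, we obtain
\[
\pi(\abs\psi>t_j)\le C4^{-j}(j+L)
\]
simultaneously for all $h$ and $j$. Since $\abs\psi\le1$, summing over the dyadic levels gives, for $1\le\gamma\le2$,
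\[
\Gamma_\gamma^\gamma\le m^{-\gamma/2}\Big(1+C\sum_{j:\,4^j\le m}2^{j(\gamma-2)}(j+L)\Big).
\]
Thus $\Gamma_\gamma^2\le C_\gamma L^2/m$ for $\gamma<2$, and $\Gamma_2^2\le C(L+\log n)\log n/m$. Finally, $\E e^{\abs Z/m}\le\exp(8m(e^{1/m}-1))\le e^{16}$ and $\E\Xi\le1$. By the Cauchy--Schwarz inequality, $\E e^{L/2}\le C$. Both claims follow.
\end{proof}

\section{Proofs of Propositions \ref{prop:verify} and \ref{prop:converse}}
\begin{proof}[Proof of Proposition \ref{prop:verify}]
Since $\varrho\ge\rho$, we may assume that $R$ contains two \emph{disjoint} Bernoulli$(\rho/2)$ sets $R_1$ and $R_2$ that are independent of the inputs. A function that vanishes at all but one index of $R$ vanishes on $R_1$ or on $R_2$. It suffices to treat these two cases.

For (a), apply the second claim of Lemma \ref{lem:vanish} with $\phi(x)=k_x$ and $m=\rho n/16$ to each $R_j$. We do this once with $\pi=\mu$, and once conditionally on the inputs with $\pi$ uniform on $[n]$. The hypotheses are checked as in Lemma \ref{lem:radii}. Except with probability $4/n^2\le1/n$, this gives the sampling inequality with $\kappa\alpha=C\log^2n/\rho$.

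For (b), we have $K\succeq K_\perp\succeq\alpha_LI_n$, and every $h\in\cH$ satisfies
\[
\sum_ih_\perp(x_i)^2\le\alpha_U\norm{h}_\cH^2,\qquad\norm{h_\perp}_{L_2}^2\le\lambda_{p+1}\norm{h}_\cH^2.
\]
This settles the case $p=0$. Otherwise, by Chernoff's bound and \eqref{eq:cov}, the following hold except with probability $1/n$. Both $\abs{R_1}$ and $\abs{R_2}$ are at least $\rho n/4$. For each $I\in\{R_1,R_2,[n]\}$ and all $h$,
\begin{equation}\label{eq:Gnorm}
\tfrac12\norm{h_G}_{L_2}^2\le\frac1{\abs I}\sum_{i\in I}h_G(x_i)^2\le2\norm{h_G}_{L_2}^2.
\end{equation}
If $h$ vanishes on $R_j$, then $h_G=-h_\perp$ there, so $\frac{\rho n}{8}\norm{h_G}_{L_2}^2\le\alpha_U\norm{h}_\cH^2$. By \eqref{eq:Gnorm} with $I=[n]$, we also have $\sum_ih_G(x_i)^2\le16\alpha_U\norm{h}_\cH^2/\rho$. Adding the bounds for $h_G$ and $h_\perp$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:converse}]
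Work on the event from the preceding proof. Write $\Delta=\sum_i\zeta_ik_{x_i}$, and let $z_i=g_n(x_i)=y_i(1+s_i)$. Lemma \ref{lem:identity} gives $\zeta^\top z=\ip{\Delta}{g_n}_\cH=0$. Therefore
\[
\norm{s}_2^2\le\sum_is_i(1+s_i)=z^\top K\zeta=z^\top K_G\zeta+z^\top(K_\perp-\alpha_LI_n)\zeta.
\]
The vector $K_G\zeta$ lists the training values of $\Delta_G$, so its norm is at most $\sqrt{2n}\norm{\Delta}_{L_2}$ by \eqref{eq:Gnorm}. Also, $\norm{\zeta}_2\le\norm{s}_2/\alpha_L$ and $\norm{z}_2\le\sqrt n(1+\hat\omega_g)$. Dividing by $n$ gives
\[
\hat\omega_g^2\le(1+\hat\omega_g)\Big(\sqrt2\norm{\Delta}_{L_2}+\frac{\alpha_U-\alpha_L}{\alpha_L}\hat\omega_g\Big),
\]
which is the stated inequality. The last assertion follows from it and \eqref{eq:twosided}.
\end{proof}

\section{Proofs of Corollaries \ref{cor:bilevel} and \ref{cor:inner}}
\begin{proof}[Proof of Corollary \ref{cor:bilevel}]
Let $\alpha_0=n^{r+q}$, so that $\lambda_{p+1}=\alpha_0/d$ and $\bar s=n/(n+\alpha_0)$. We have $K=\Phi\Phi^\top+K_\perp$. By \eqref{eq:cov}--\eqref{eq:ressg}, there is a deterministic sequence $\chi_n\to0$ such that, with probability tending to one,
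\[
\norm{K_\perp/\alpha_0-I_n}\le\chi_n,\qquad\norm{\Phi^\top\Phi/n-I_p}\le\chi_n.
\]
If $q\ge1-r$, then $n\lambda_1\le\alpha_0$ and $\frac12\alpha_0I_n\preceq K\preceq4\alpha_0I_n$ for large $n$, so the case $p=0$ of Proposition \ref{prop:verify} applies. If the noise level is constant, Proposition \ref{prop:verify}(b) applies directly. In both cases, $\kappa=O(1)$ and $\delta\to0$.

We next bound the error of the MNI. Let $\theta\in\R^p$ be the coefficient vector of $\eta_G^*$, so that $\norm\theta_2\le1$, and let $\xi_i=y_i-\eta^*(x_i)$. The coefficient vector of $(f_n)_G$ is $Jy$, where
\[
J=\Phi^\top K^{-1}=(I_p+M)^{-1}\Phi^\top K_\perp^{-1},\qquad M=\Phi^\top K_\perp^{-1}\Phi.
\]
The eigenvalues of $M$ are $(1+O(\chi_n))n/\alpha_0$. Hence $\norm{J\Phi-\bar sI_p}\lesssim\chi_n\bar s(1-\bar s)$ and $\norm J\lesssim\bar s/\sqrt n$. Decompose $y=\Phi\theta+(\eta_\perp^*(x_i))_i+\xi$. The middle term has norm $O_P(\sqrt n\norm{\eta_\perp^*}_{L_2})$, and $\norm{J\xi}_2^2$ has conditional mean at most $p\norm J^2$ given the inputs. Also, $\norm{(f_n)_\perp}_{L_2}^2\le\lambda_{p+1}y^\top K^{-1}y\lesssim n/d$. Together, these give
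\[
\norm{f_n-\bar s\eta^*}_{L_2}=O_P(\bar s\epsilon_n),\qquad\epsilon_n=\chi_n(1-\bar s)+\norm{\eta_\perp^*}_{L_2}+\sqrt{p/n}+\bar s^{-1}\sqrt{n/d}.
\]
After enlarging $\chi_n$ if necessary, the same argument applies to $f_{n-1}$. By \eqref{eq:overshoot} with $u=\bar s\eta^*$ and \eqref{eq:fromf}, $\norm{g_n-f_n}_{L_2}=O_P(\bar s\epsilon_n)$. With \eqref{eq:excess}, this proves the first part.

Since $\bar s^{-1}\sqrt{n/d}\asymp\max(1,n^{r+q-1})\,n^{(1-\beta)/2}$, the second part follows when $q\ge1-r$. For $q<1-r$, we use the squared hinge loss, following \cite{Shamir2022,Zhou2022}. Adding to $\eta^*$ the minimum-norm interpolant of $\xi$ in $G^\perp$ gives a feasible function, so
\[
\norm{g_n}_\cH^2\le1+\frac{\norm\xi_2^2}{(1-\chi_n)\alpha_0}.
\]
Let $\bar g$ be $(g_n)_G$ clipped to $[-1,1]$. The margin constraints give $\abs{y_i-\bar g(x_i)}\le\abs{(g_n)_\perp(x_i)}$. Since $\alpha_0/n\to0$,
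\[
\frac1n\sum_i(y_i-\bar g(x_i))^2\le\frac{(1+\chi_n)\alpha_0}{n}\norm{g_n}_\cH^2\le\E\xi_1^2+o_P(1).
\]
The clipped functions from $G$ form a bounded class of pseudo-dimension at most $p=o(n)$. By the uniform law of large numbers, the left side equals $\E\xi_1^2+\norm{\bar g-\eta^*}_{L_2}^2+o_P(1)$. So $\norm{\bar g-\eta^*}_{L_2}\to0$ in probability. Finally, $\norm{(g_n)_\perp}_{L_2}^2\le\lambda_{p+1}\norm{f_n}_\cH^2\lesssim n/d$. Clipping is $1$-Lipschitz and preserves signs, so \eqref{eq:excess} applied to the clipped $g_n$ gives $\cE(g_n)\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:inner}]
For the first part, let $L=\lceil\log(2n)/\theta\rceil$. Each matrix $[\ip{x_i}{x_{i'}}^j]_{ii'}$ is positive semidefinite with unit diagonal. For $j\ge L$, its off-diagonal entries are at most $1/(2n)$ in absolute value, so it dominates $I_n/2$. Thus $K\succeq\frac12(\sum_{j\ge L}c_j)I_n$, and Proposition \ref{prop:verify}(a) applies with $\alpha\gtrsim\sqrt{\theta/\log n}$.

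For the second part, let $G$ consist of the polynomials of degree at most $l$. Then $p\asymp d^l$, and the BOS condition follows from the addition theorem for spherical harmonics. We use the following known facts.
\begin{itemize}
\item For fixed $j$, the eigenvalue of degree $j$ is of order $d^{-j}$, and all eigenvalues of higher degree are $O(d^{-j-1})$. Moreover, $\tr\cT_\perp\asymp1$ \cite[Section 5.2]{Zhang2024}.
\item Since $\gamma<l+1$, we have $\norm{K_\perp-(\tr\cT_\perp)I_n}\to0$ in probability \cite{Ghorbani2021}.
\item The source condition includes $\sum_\ell\lambda_\ell^{-m}\ip{\eta^*}{v_\ell}_{L_2}^2=O(1)$. Under this condition and with noise of unit variance, the squared bias plus the variance of the MNI, given the inputs, is of order $\epsilon_n^2$ in probability \cite[Section 3]{Zhang2024}.
\end{itemize}
The first two facts and Proposition \ref{prop:verify}(b) give $\kappa=O(1)$, $\delta\to0$ and $\alpha\asymp1$. Our labels have conditional variance at most one, so the third gives $\norm{f_n-\eta^*}_{L_2}=O_P(\epsilon_n)$. Since $\epsilon_n\gtrsim n^{-1/2}$, Theorem \ref{thm:rates} gives the same rate for $g_n$.

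For the second-order bound, let $\Pi_j$ be the $L_2$ projection onto polynomials of degree at most $j$, and let $\Pi_j^\perp$ be its complement. Hypercontractivity on the sphere \cite{Beckner1992} gives $\norm{\Pi_jh}_{L_b}\le(b-1)^{j/2}\norm{h}_{L_2}$ for $b\ge2$. So $\norm{\Pi_j(f_n-\eta^*)}_{L_4}=O_P(\epsilon_n)$ for each fixed $j$, and $\norm{\Pi_j^\perp\eta^*}_{L_8}\le1+7^{j/2}$. Since $\norm{f_n}_\cH^2=O_P(n)$ and $k(x,x)=1$,
\begin{align*}
\norm{\Pi_j^\perp f_n}_{L_4}^4&\le\norm{\Pi_j^\perp f_n}_{L_\infty}^2\norm{\Pi_j^\perp f_n}_{L_2}^2=O_P(n^2d^{-j-1}),\\
\norm{\Pi_j^\perp\eta^*}_{L_4}&\le\norm{\Pi_j^\perp\eta^*}_{L_2}^{1/3}\norm{\Pi_j^\perp\eta^*}_{L_8}^{2/3}=O(d^{-(j+1)m/6}).
\end{align*}
For a large enough fixed $j$, both $L_4$ norms are $O_P(n^{-1/2})$. Hence $\norm{f_n-\eta^*}_{L_4}=O_P(\epsilon_n)$, and likewise for $f_{n-1}$. As $\norm{\eta^*}_{L_\infty}\le1-2\rho$, the second bound in \eqref{eq:overshoot} shows that $\omega(f_n)$ and $\omega(f_{n-1})$ are $O_P(\epsilon_n^2)$. The claim follows from \eqref{eq:fromf}.
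\end{proof}

\end{document}
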